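# Which Reflected Diffusion Models Have a Smooth Score? A Classification on the Cube

Claude

*Autonomous unpublished manuscript*

## Abstract

Error bounds for physics-informed neural network (PINN) solvers of reflected diffusion models on $[0,1]^d$ allow a general drift and assume that the forward density is smooth up to the boundary. We determine which drifts provide this smoothness. For a real-analytic drift in any dimension, the density and the score are smooth at positive times for all data and all noise schedules if and only if each block of interacting coordinates contains at most one coordinate in which the drift lacks mirror symmetry. Otherwise, for generic schedules and data, regularity stops at a finite order bounded in terms of the drift alone, and early stopping does not restore it. For polynomial drifts no schedule is exceptional: smoothness holds exactly when the coordinates evolve independently. The proof shows that smoothness at an edge forces two formal reflection operators to commute, and then determines when they do.

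## 1 Introduction

Score-based diffusion models generate samples by reversing a noising process (Song et al., 2021). Reflected diffusion models keep this process inside a prescribed domain, typically the cube of admissible pixel values (Lou & Ermon, 2023; Fishman et al., 2023). The forward density then solves a Fokker–Planck equation with a no-flux boundary condition.

The paper *Solving Reflected Diffusion Models: A PINNs-Based Method*, cited below as SRDM, estimates the score by fitting a neural network to this equation on the cube. The method needs no transition kernel, so it accepts drifts that couple the coordinates. Its analysis assumes that the density lies in $H^k$ for some $k\ge3$, and its approximation bound improves with $k$.

On a smooth domain, parabolic theory supplies every such $k$ at positive times. The cube has edges, where two no-flux conditions must hold at once. This raises the question that we answer here: **for which drifts does the noise make the density smooth on the closed cube?**

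### 1.1 Main Contributions

**A Classification in Every Dimension.** Theorem 3.2 gives a necessary and sufficient condition on an analytic drift, gradient or not. The condition can be read off its formula. It is a global condition: two coordinates can obstruct smoothness even when they interact only through an arbitrarily long chain of others.

**Rigidity for Each Fixed Schedule.** Theorem 4.1 shows that a polynomial drift smooths all data only if it is fully decoupled. Among Ornstein–Uhlenbeck models, only the diagonal ones qualify.

**The Scope of the Smoothness Assumption.** Proposition 4.2 shows that a rotational drift can violate even the case $k=3$ of SRDM's assumption, whatever the data.

### 1.2 Related Works

**Reflected Diffusion Models.** Holk et al. (2024) use positive-time smoothness on $C^\infty$ domains. Holk et al. (2026) treat the cube with zero drift, where the method of images gives the kernel. Cont (2026) obtains probability flows for reflected models on smooth domains and points out that score regularity can deteriorate at corners. These works do not classify drifts on the cube.

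**Corner Singularities.** The closest earlier work is the theory of corner compatibility conditions (Volkov, 1965; Kondrat'ev, 1967; Grisvard, 1985; Han & Kellogg, 1990). It fixes an operator and decides, order by order, whether given data produce a singular term. Proposition 4.2 is an instance of that theory. Our theorems instead find the operators for which the entire infinite hierarchy of conditions holds for every solution. Whitton (2026) studies the complementary question of which corner angles give smooth Laplacian eigenfunctions. In our setting all angles are right angles, and the obstruction comes from the drift.

**Reflection Methods.** The idea that reflections must be consistent where walls meet comes from the Bethe ansatz (Yang, 1967; Gaudin, 1971). We also use the standard WKB construction, the formal symbol calculus of Sato et al. (1973), and a formal version of Egorov's theorem (1969). We prove the versions that we need.

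### 1.3 Basic Settings, Symbols and Notations

Throughout, $\Omega=[0,1]^d$ with $d\ge2$, and the drift $\mathbf f=(f_1,\dots,f_d)$ is time-independent and real-analytic near $\Omega$. Smoothness on $\Omega$ includes the boundary. A *smooth datum* is a positive probability density in $C^\infty(\Omega)$. The letter $I$ denotes a nonempty open subinterval of $(0,T)$. A multi-index is *even* if all its entries are even. Unlabelled norms are $L^2$ norms.

## 2 Background

### 2.1 Reflected Diffusion Models

The forward process is

$$\mathrm d\mathbf X_t=\mathbf f(\mathbf X_t)\,\mathrm dt+g(t)\,\mathrm d\mathbf B_t+\mathrm d\mathbf L_t,\qquad \mathbf X_0\sim p_{\rm data},$$

where $g$ is smooth and positive and $\mathbf L$ enforces normal reflection. We use $\int_0^t g^2/2$ as the new time. The density $u(x,t)$ is then the weak solution of

$$\partial_tu=\nabla\cdot(\nabla u-\kappa(t)\mathbf fu),\qquad \partial_iu=\kappa(t)f_iu\quad\text{on }x_i\in\{0,1\},\tag{1}$$

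where $\kappa=2/g^2$. We call any positive $\kappa\in C^\infty([0,T])$ a *schedule*. The same time change covers drifts $\beta(t)\mathbf f(x)$ with $\beta$ smooth and positive. The score is $\nabla\log u$.

### 2.2 Physics-Informed Neural Networks

A PINN minimizes the residuals of (1) over a class of networks (Raissi et al., 2019). The standard way to show that the residuals can be made small is to approximate $u$ in $H^2$. If $u\in H^k$, tanh networks of resolution $N$ achieve error $N^{2-k}$ up to logarithms (De Ryck et al., 2023, Theorem B.7). The available $k$ therefore determines the rate that this argument guarantees.

## 3 Main Results

### 3.1 Mirrors and Blocks

**Definition 3.1.** A face $\{x_i=c\}$, $c\in\{0,1\}$, is a *mirror* if, near it, $f_i$ is odd in $x_i-c$ and every other component is even in $x_i-c$. Coordinate $i$ is *mirrored* if both of its faces are mirrors.

Join $i\ne j$ if $\partial_if_j\not\equiv0$ or $\partial_jf_i\not\equiv0$. The *blocks* of $\mathbf f$ are the connected components of this graph.

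An edge can be removed by unfolding across a mirror, or by separating independent blocks. Our main theorem says that no other mechanism works for all schedules.

### 3.2 The Classification

**Theorem 3.2.** *(Classification of smoothing drifts.)*

*(a) Suppose that every block has at most one unmirrored coordinate. Then, for every schedule and every data distribution, the density and the score belong to $C^\infty(\Omega\times(0,T])$.*

*(b) Suppose that some block has two unmirrored coordinates. Then there are an integer $k$ and a nonzero polynomial $\Pi$ in finitely many variables, both depending only on $\mathbf f$, with the following property. If*

$$\Pi(\kappa(t_0),\kappa'(t_0),\kappa''(t_0),\dots)\ne0\quad\text{for some }t_0\in I,\tag{2}$$

*then some smooth datum has $u\notin C^k(\Omega\times I)$.*

*Remark 3.3.* The failure in (b) is generic. Condition (2) is open and dense among schedules. If $p^*$ is a failing datum and $p$ is any smooth datum, then by linearity all but at most one of the mixtures $(1-\epsilon)p+\epsilon p^*$ also fail.

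For these data, $u\notin H^{k'}$ when $k'>k+(d+1)/2$. The score is not $C^k$ either, because (1) expresses $\partial_t\log u$ through the score and its divergence.

*Example 3.4.* The drift $(\cos\pi x_2,\ x_1\sin\pi x_2)$ is coupled and is not a gradient, yet it falls under (a). The drift $\nabla W$ with

$$W=x_1+x_d+\sum_{i=1}^{d-1}\cos(\pi x_i)\cos(\pi x_{i+1})$$

falls under (b). Deleting any one of the $d+1$ terms of $W$ moves it to (a).

The proof of (b) has three parts. First, smoothness forces formal reflections in adjacent faces to commute. Second, varying the schedule shows that reflecting a characteristic in one face cannot change the time at which it hits another face, unless the latter is a mirror. Third, a Fourier argument turns this constraint into the block structure. The details are in the Appendix.

## 4 Theoretical Guarantees for a Fixed Schedule

### 4.1 Polynomial Drifts

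**Theorem 4.1.** *Let $\mathbf f$ be polynomial, and fix any schedule and any interval $I$. Every smooth datum gives $u\in C^\infty(\Omega\times I)$ if and only if each $f_i$ depends only on $x_i$.*

### 4.2 The First Obstruction

**Proposition 4.2.** *Suppose that one solution of (1) belongs to $H^3(\Omega\times I)$ and is bounded below there by a positive constant. Then, for all $i\ne j$,*

$$\partial_if_j=\partial_jf_i\quad\text{wherever }x_i,x_j\in\{0,1\}.$$

Consider $\mathbf f(x)=Ax+c$. If $A$ is not symmetric, no data distribution satisfies Assumption 4.1 of SRDM, for any schedule. If $A$ is symmetric but not diagonal, Theorem 4.1 shows that smoothing still fails.

## 5 Conclusions

On the cube, smooth coefficients and early stopping do not guarantee a smooth score. An analytic drift smooths all data under all schedules exactly when the edges can be removed by unfolding and by separation of variables. Our proof does not give the smallest order $k$ at which smoothness fails. It also does not decide whether exceptional schedules exist for non-polynomial drifts.

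# A Appendix

## A.1 Auxiliary Lemmas

We work at the vertex $0$; the substitutions $x_i\mapsto1-x_i$ give the other vertices. Equation (1) is the case $\mathbf b=\kappa\mathbf f$, $V=\kappa\nabla\cdot\mathbf f$, $h_i=\kappa f_i$ of the following problem with smooth coefficients:

$$\partial_tu=\Delta u-\mathbf b\cdot\nabla u-Vu,\qquad \partial_iu=h_iu\quad\text{on }x_i\in\{0,1\}.\tag{3}$$

**Lemma A.1.** *If $\gamma_i$ is odd, sufficiently differentiable solutions of (3) satisfy $\partial^\gamma u=D_\gamma u$ on each face $x_i=c$. Here $D_\gamma$ is a spatial differential operator of order less than $|\gamma|$, whose coefficients are universal polynomials in derivatives of $\mathbf b,V,h_i$. Only the boundary condition on that face is used, and the identity also holds for formal power series solutions.*

*Proof.* Apply $\partial_t^n$ to the boundary condition and eliminate time derivatives using the equation. On the face, this expresses $\partial_i\Delta^nu$ through derivatives of order at most $2n$. Expand $\Delta^n$, induct on $n$, and differentiate tangentially. $\square$

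We say that (3) *has all even jets to degree $n$* at $t_0$ if, for every even $\gamma$ with $|\gamma|\le n$, there is a $C^{n+2}$ solution near $(0,t_0)$ whose degree-$n$ Taylor polynomial at time $t_0$ is $x^\gamma$ plus terms of higher degree.

**Lemma A.2.** *If every smooth datum gives a solution of (1) in $C^{n+d+4}(\Omega\times I)$, then (1) has all even jets to degree $n$ at every $t_0\in I$.*

*Proof.* By linearity, the hypothesis covers all initial values in $C^\infty(\Omega)$.

*Density.* At each time, the values of these solutions are dense in $L^2$, because the adjoint evolution is injective. Indeed, the adjoint evolution is $v'=\Delta v+\kappa\mathbf f\cdot\nabla v$ with Neumann conditions and reversed schedule. Backward uniqueness (Bardos & Tartar, 1973) applies to it. That result says that if $A\ge0$ is self-adjoint, a strong solution of $\|v'+Av\|\le C\|(1+A)^{1/2}v\|$ that vanishes at its final time vanishes identically.

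*Rescaling.* For large integers $1/\epsilon$, put $u^\epsilon(x,t)=u(\epsilon x,t_0+\epsilon^2t)$ on $[0,1/\epsilon]^d\times[-1,0]$. It solves a no-flux equation whose drift is $O(\epsilon)$ in every $C^r$ norm.

Let $\phi\in C_c^\infty(\mathbb R^d)$ be even in each variable. By density, choose $u$, depending on $\epsilon$, with $\|u^\epsilon(\cdot,-1)-\phi\|\le\epsilon$. The $L^2$ energy estimate shows that $u^\epsilon$ is bounded in $L^2$ and lies within $O(\epsilon)$ of the Neumann heat flow from $\phi$. By the method of images, $u^\epsilon(\cdot,0)\to e^\Delta\phi$ in $L^2([0,1]^d)$.

*Higher norms.* Choose $m$ with $n+d/2<2m\le n+d+2$, and set

$$\mathcal E(t)=\|u^\epsilon\|^2+\sum_i\|\partial_i^{2m}u^\epsilon\|^2.$$

We use Sobolev interpolation, the trace inequality $\|w\|_{L^2(\partial)}^2\le C\|w\|\|w\|_{H^1}$, and the inequality

$$\|w\|_{H^r}^2\le C\Big(\|w\|^2+\sum_i\|\partial_i^rw\|^2\Big)$$

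of Smith (1961). Summing over unit cubes makes their constants independent of $\epsilon$.

Differentiate $\mathcal E$ and integrate the Laplacian by parts. By Lemma A.1, the boundary terms contain only derivatives of order at most $2m$. They and the drift terms are therefore at most $C\|u^\epsilon\|_{H^{2m}}\|u^\epsilon\|_{H^{2m+1}}$. Hence

$$\mathcal E'\le C\mathcal E-c\|u^\epsilon\|^2_{H^{2m+1}}\le C\mathcal E-c'\mathcal E^{1+1/(2m)}.$$

This bounds $\mathcal E(0)$ independently of $\epsilon$ and of $\mathcal E(-1)$. By compact embedding, $u^\epsilon(\cdot,0)\to e^\Delta\phi$ in $C^n([0,1]^d)$.

*Conclusion.* The degree-$n$ Taylor polynomials of the functions $e^\Delta\phi$ include every polynomial of degree at most $n$ that is even in each variable. Otherwise a nonzero constant-coefficient operator would annihilate a Gaussian.

Apply the approximation to a basis, using one small $\epsilon$, and undo the scaling. The even monomials in the Taylor polynomial of a solution can thus be given arbitrary coefficients. Prescribe this even part to be $x^\gamma$. By Lemma A.1, the lowest homogeneous part of the Taylor polynomial is even in each variable, so it equals $x^\gamma$. $\square$

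**Formal symbols.** Move $t_0$ to $0$ and replace the coefficients of (3) by their Taylor series. We use two rings of scalars. For a fixed problem, $K=\mathbb R$. For (1) with an unspecified schedule, $K=\mathbb R[\kappa_0,\kappa_1,\dots]$ and $\kappa(t)=\sum_j\kappa_jt^j/j!$.

For $\alpha\in\mathbb N^d$, $l\in\mathbb N$ and $\beta\in\mathbb Z^d$, give $x^\alpha t^l\xi^\beta$ the *weight* $|\alpha|+2l-\sum_i\beta_i$. Let $\mathcal P_t$ consist of the formal $K$-linear sums of these monomials whose weights are bounded below, with finitely many terms of each weight. It is an integral domain. Let $\mathcal P$ be its subring of elements independent of $t$. Let $\sigma_i$ change the signs of $x_i$ and $\xi_i$.

Elements of $\mathcal P$ act on power series by

$$\operatorname{Op}(x^\alpha\xi^\beta)\frac{x^\gamma}{\gamma!}=x^\alpha\frac{x^{\gamma-\beta}}{(\gamma-\beta)!},$$

with value zero if $\gamma-\beta\notin\mathbb N^d$. Thus $\xi_i$ differentiates, $\xi_i^{-1}$ integrates, and each term raises the degree by its weight. The Leibniz product

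$$a\#b=\sum_\gamma\frac1{\gamma!}\,\partial_\xi^\gamma a\,\partial_x^\gamma b$$

is associative and adds weights. For finite sums $a,b$, we have $\operatorname{Op}(a)\operatorname{Op}(b)=\operatorname{Op}(a\#b)$ on monomials whose exponents are all sufficiently large.

**Lemma A.3.** *For each $i$ there is a unique $\varphi_i\in\mathcal P_t$ of positive weight that solves*

$$\begin{aligned}\varphi={}&-\log\Big(1+\frac{\partial_i\varphi-h_i}{\xi_i}\Big)\Big|_{x_i=0}\\&+\frac1{2\xi_i}\int_0^{x_i}\Big[\partial_t\varphi-\Delta\varphi-2\sum_{l\ne i}\xi_l\partial_l\varphi-|\nabla\varphi|^2+\mathbf b\cdot(\xi+\nabla\varphi)+V\Big]\mathrm dx_i.\end{aligned}\tag{4}$$

*It is obtained by iteration from zero. Put $E_i=e^{\varphi_i}|_{t=0}$. If $U$ is a power series even in $x_i$, then $\operatorname{Op}(E_i)U$ satisfies the identities of Lemma A.1 for the face $x_i=0$ at the origin.*

*Proof.* In weight $w$, equation (4) reads $\varphi_w=\mathsf N\varphi_w+r_w$, where $r_w$ depends only on parts of lower weight. The linear operator $\mathsf N$ lowers the polynomial degree in which $x_i$ counts once, while $t$ and the other $x_l$ count twice. It is therefore locally nilpotent. This gives existence, uniqueness and convergence of the iteration.

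Equation (4) says that $\Psi=e^{\xi\cdot x+|\xi|^2t+\varphi_i}$ solves the interior equation of (3), and that

$$(\partial_i-h_i)\Psi=\xi_ie^{\xi\cdot x+|\xi|^2t}\quad\text{on }x_i=0.$$

The right side is odd in $\xi_i$. So for $\gamma\in\mathbb N^d$ with $\gamma_i$ even, the coefficient of $\xi^\gamma$ in $\Psi$ is a formal solution satisfying the boundary condition on this face. Its value at $t=0$ is $\operatorname{Op}(E_i)(x^\gamma/\gamma!)$. $\square$

Adjoin the commuting involutions $\sigma_i$ to the algebra $(\mathcal P,\#)$, acting on it by conjugation as above. Define the *formal reflections*

$$R_i=E_i\,\sigma_i\,E_i^{-1},$$

with products and inverses taken in this algebra.

**Lemma A.4.** *If $R_1R_2\ne R_2R_1$, there are $n$ and a nonzero $\Pi\in K$ such that the problem cannot have all even jets to degree $n$ unless $\Pi$ evaluates to zero.*

*Proof.* We have $\Gamma=(R_1R_2)^2=1+\Gamma_w+\cdots\in\mathcal P$, where $\Gamma_w\ne0$ has weight $w\ge1$ and the remaining terms have higher weight. On power series, define

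$$\hat R_i=\operatorname{Op}(E_i)\sigma_i\operatorname{Op}(E_i)^{-1},\qquad\hat\Gamma=(\hat R_1\hat R_2)^2.$$

The components of $\hat\Gamma$ that raise the degree by at most $w$ shift exponents by bounded amounts. They agree with those of $\operatorname{Op}(\Gamma)$ on monomials with large exponents. Hence there is an $L$ with the following property. For every $U=x^\gamma+(\text{higher degree})$, each monomial of degree $|\gamma|+w$ with all exponents at least $L$ has the same coefficient in $(\hat\Gamma-1)U$ as in $\operatorname{Op}(\Gamma_w)x^\gamma$.

The terms $c_\alpha x^\alpha\xi^{\alpha-\mu}$ of $\Gamma_w$ with a fixed $\mu$ send $x^\gamma/\gamma!$ to

$$\Big(\sum_\alpha c_\alpha(\gamma+\mu)_\alpha\Big)\frac{x^{\gamma+\mu}}{(\gamma+\mu)!},$$

where $(\cdot)_\alpha$ is a product of falling factorials. These are linearly independent polynomials in $\gamma$. We can therefore choose an even $\gamma$ such that $\operatorname{Op}(\Gamma_w)x^\gamma$ is nonzero and has all exponents at least $L$. Let $\Pi$ be one of its nonzero coefficients, and let $n=|\gamma|+w$.

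Suppose that $U=x^\gamma+\cdots$ is the degree-$n$ Taylor polynomial of a $C^{n+2}$ solution. Write $U=\operatorname{Op}(E_i)(U^++U^-)$, with $U^+$ even and $U^-$ odd in $x_i$. By Lemmas A.1 and A.3, $\operatorname{Op}(E_i)U^-$ satisfies the boundary identities through order $n$. If its lowest homogeneous part had degree at most $n$, that part would be even in $x_i$. But it is also the lowest part of $U^-$, which is odd.

Thus $U^-$ vanishes through degree $n$, and $\hat R_iU=U$ through degree $n$ for $i=1,2$. It follows that $\hat\Gamma U=U$ through degree $n$, so $\Pi$ evaluates to zero. $\square$

## A.2 Consequences of Commuting Reflections

In this section we consider (1) with $K=\mathbb R[\kappa_0,\kappa_1,\dots]$. Put

$$F=\mathbf f(x)\cdot\xi,\qquad\{a,b\}=\nabla_xa\cdot\nabla_\xi b-\nabla_\xi a\cdot\nabla_xb,\qquad \mathsf D=\{|\xi|^2,\cdot\}=-2\xi\cdot\nabla_x.$$

Let $\mathcal C_i$ be the smallest real vector space that contains $F-\sigma_iF$ and is stable under $\mathsf D$ and $\{F,\cdot\}$.

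**Proposition A.5.** *If $R_1R_2=R_2R_1$ and $\sigma_1F\ne F$, then every element of $\mathcal C_2$ is independent of $(x_1,\xi_1)$.*

*Proof.* **Step 1: classical reflections.** Introduce a second grading, the *order*, in which $x_l,\xi_l,t,\kappa_j$ have orders $0,1,-1,j+1$. The iteration (4) shows that $\varphi_i$ has order at most one. Let $\varphi_i^\circ$ be its part of order one, and put $S=\xi\cdot x+|\xi|^2t+\varphi_i^\circ$. The top order of (4) is

$$\partial_tS=H(x,\nabla_xS,t),\qquad H=|\xi|^2-\kappa(t)F,\qquad\varphi_i^\circ|_{x_i=0}=0.\tag{5}$$

Define $X,\Xi\in\mathcal P^d$, depending on $i$, by

$$\xi=\nabla_xS(x,0,\Xi),\qquad X=\nabla_\Xi S(x,0,\Xi).\tag{6}$$

They equal $x,\xi$ plus terms of higher weight. They are canonical coordinates, since they come from a generating function. Let $\mathcal R_i$ be the substitution that changes the signs of $X_i,\Xi_i$ and fixes the other new coordinates. It is a $K$-linear involution of $\mathcal P$ that preserves products and brackets.

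Suppose that $a$ has order at most $m$, with part $a_m$ of order $m$. By the Leibniz formula, the pointwise quotients $(a\#E_i)/E_i$ and $(E_i\#a)/E_i$ have order at most $m$. By Taylor's formula, their parts of order $m$ are, respectively,

$$a_m(x,\xi+\nabla_x\varphi_i^\circ)\quad\text{and}\quad a_m(x+\nabla_\xi\varphi_i^\circ,\xi),\qquad\text{at }t=0.$$

Both quotient maps are the identity plus a map that raises weight, so their inverses also preserve the bound on the order. Consequently $E_i\#a\#E_i^{-1}$ has order at most $m$, with top part $a_m(X,\Xi)$. Conjugation by $R_i$ therefore acts on top parts as $\mathcal R_i$. Applying this to $x_l$ and $\xi_l$ gives

$$\mathcal R_1\mathcal R_2=\mathcal R_2\mathcal R_1.$$

**Step 2: varying the schedule.** Let $(x(t),\xi(t))$ be the formal solution of $\dot x=-\nabla_\xi H$, $\dot\xi=\nabla_xH$ starting at $(x,\xi)$. Write

$$F(t)=F(x(t),\xi(t))=\sum_mF_mt^m\in\mathcal P_t.$$

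Each $F_m$ involves only finitely many $\kappa_j$. Since $x(t)=x-2t\xi+(\text{higher weight})$, the equation $x_i(\tau_i)=0$ has a solution

$$\tau_i=\theta_i+(\text{weight}\ge3),\qquad\theta_i=\frac{x_i}{2\xi_i}.$$

This is the formal hitting time of the face $x_i=0$.

Differentiating (5) gives the usual characteristic identities $\xi(t)=\nabla_xS(x(t),t,\Xi)$ and $X=\nabla_\Xi S(x(t),t,\Xi)$. At $t=\tau_i$, the boundary value in (5) yields $X_i=2\Xi_i\tau_i$. In particular, $\mathcal R_i\tau_i=\tau_i$.

Fix $j\ge0$ and let $\delta=j!\,\partial/\partial\kappa_j$, so that $\delta\kappa(t)=t^j$. By (5), $\delta S$ vanishes on the face and has derivative $-t^jF(t)$ along a characteristic. Therefore

$$Y_i:=(\delta S)(x,0,\Xi)=\int_0^{\tau_i}t^jF(t)\,\mathrm dt.$$

Regard $Y_i$ as a function of $(X,\Xi)$. The chain rule gives

$$\nabla_x\delta S=S_{x\Xi}\nabla_XY_i,\qquad\nabla_\Xi\delta S=S_{\Xi\Xi}\nabla_XY_i+\nabla_\Xi Y_i.$$

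Applying $\delta$ to (6), we obtain $\delta\Xi=-\nabla_XY_i$ and $\delta X=\nabla_\Xi Y_i$. Thus the derivation

$$\delta_i=\delta+\{Y_i,\cdot\}$$

annihilates $X$ and $\Xi$. It follows that $\delta_i$ commutes with $\mathcal R_i$ and annihilates $\tau_i$.

Let the $\mathcal R_i$ act on derivations by conjugation. Since they commute, $(1-\mathcal R_1)(1-\mathcal R_2)$ annihilates both $\delta_1$ and $\delta_2$, and hence their difference $\{Y_1-Y_2,\cdot\}$. So $(1-\mathcal R_1)(1-\mathcal R_2)(Y_1-Y_2)$ is independent of $(x,\xi)$. It has positive weight, so it is zero.

Put $G_i(t)=(1-\mathcal R_i)F(t)$, where $\mathcal R_i$ fixes $t$. We have proved

$$(1-\mathcal R_2)\int_0^{\tau_1}t^jG_1(t)\,\mathrm dt=(1-\mathcal R_1)\int_0^{\tau_2}t^jG_2(t)\,\mathrm dt\qquad(j\ge0).\tag{7}$$

**Step 3: two separation principles.** We now allow negative powers of $x_1,x_2$. The maps $\mathcal R_i$ extend to this larger ring.

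Say that a sequence $(Z_j)_{j\ge0}$ has *type $i$* if $Z_j=\theta_i^j\sum_\mu c_\mu(j)\mu$. Here $\mu$ runs over a fixed set of monomials in $x,\xi,\kappa_0,\kappa_1,\dots$, with weights bounded below and finitely many of each weight. Each $c_\mu$ is a rational function without poles in $\mathbb N$.

By the binomial series, $\tau_i^j$ and $\int_0^{\tau_i}t^jG(t)\,\mathrm dt$ have type $i$ for any $G\in\mathcal P_t$. Type is preserved by sums, by $\mathcal R_1,\mathcal R_2$, and by brackets with fixed elements.

**(P1)** *If a sequence of type 1 equals a sequence of type 2 for all large $j$, then both vanish for every $j$.*

Indeed, for fixed $w$ and large $j$, their parts of weight $2j+w$ have no monomial in common. So each $c_\mu$ has infinitely many zeros.

**(P2)** *Let $\tau\ne\tau'$ have weight at least two, with zero allowed. If $G\in\mathcal P_t$ and $\int_\tau^{\tau'}(t-\tau)^jG(t)\,\mathrm dt=0$ for all $j\ge1$, then $G=0$.*

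Indeed, writing $G(\tau+t)=\sum_lg_lt^l$, we get $\sum_lg_l(\tau'-\tau)^l/(j+l+1)=0$. In each weight this sum is finite. The functions $j\mapsto1/(j+l+1)$ are linearly independent, so every $g_l$ vanishes.

**Step 4: the hitting time is invariant.** By (P1), both sides of (7) vanish. With $\tau'=\mathcal R_2\tau_1$ and $\tilde G=\mathcal R_2G_1$, the vanishing of the left side says

$$\tau_1^{-j}\int_0^{\tau_1}t^j(G_1-\tilde G)\,\mathrm dt=\sum_{l\ge0}\binom jl\tau_1^{-l}\int_{\tau_1}^{\tau'}(t-\tau_1)^l\tilde G\,\mathrm dt.$$

On the left, the coefficient of each monomial tends to zero as $j\to\infty$. On the right it is a polynomial in $j$, because $\tau'-\tau_1$ has weight at least three. Hence both sides vanish for all $j$, and so does each integral on the right.

Setting $t=0$ and all $\kappa_l=0$ turns $G_1$ into $F-\sigma_1F\ne0$. Thus $\tilde G\ne0$, and (P2) gives $\mathcal R_2\tau_1=\tau_1$.

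**Step 5: iterated brackets.** We claim that every element

$$Z=\{F_{m_r},\{\cdots\{F_{m_1},\tau_1\}\cdots\}\},\qquad r\ge0,\tag{8}$$

satisfies $\mathcal R_2Z=Z$ and $\{G_2(t),Z\}=0$. Together, these two properties imply that every $\{F_m,Z\}$ is fixed by $\mathcal R_2$. By Step 4 and induction on $r$, it therefore suffices to deduce the second property from the first.

If $\mathcal R_2$ fixes $Z$, it also fixes $\delta_2Z$. This means that

$$(1-\mathcal R_2)\delta Z=-\Big\{\int_0^{\tau_2}t^jG_2\,\mathrm dt,\ Z\Big\}.$$

For large $j$, the derivation $\delta$ annihilates every $F_m$ occurring in (8). Also, $\delta\tau_1=-\{Y_1,\tau_1\}$ has type 1. The left side thus agrees with a sequence of type 1 for large $j$, while the right side has type 2. By (P1),

$$\int_0^{\tau_2}t^j\{G_2(t),Z\}\,\mathrm dt+\tau_2^jG_2(\tau_2)\{\tau_2,Z\}=0\qquad(j\ge0).$$

Taking linear combinations with coefficients in $\mathcal P$, we may replace $t^j$ by $(t-\tau_2)^j$. For $j\ge1$ this removes the second term. Then (P2) gives $\{G_2(t),Z\}=0$, which proves the claim.

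**Step 6: setting the schedule to zero.** Put all $\kappa_l=0$. Then $\mathcal R_2=\sigma_2$, $\tau_1=\theta_1$ and $F_m=\mathsf D^mF/m!$.

Let $\mathcal M$ be the span of $1$ and the elements (8). Since $\mathsf D\theta_1=-1$, this space is stable under $\mathsf D$ and $\{F,\cdot\}$. By the Jacobi identity, so is the space of elements whose brackets with all of $\mathcal M$ vanish. By Step 5, that space contains $F-\sigma_2F$, and hence all of $\mathcal C_2$.

In particular, $\{Z,\theta_1\}=0$ for every $Z\in\mathcal C_2$. This is the equation $(x_1\partial_{x_1}+\xi_1\partial_{\xi_1})Z=0$. Since $Z$ contains no negative powers, it is independent of $(x_1,\xi_1)$. $\square$

## A.3 Proof of Theorem 3.2

*Proof of (a).* Given the starting point, distinct blocks evolve independently. The transition density is therefore a product over blocks.

Within a block, extend the drift by reflection in each mirrored coordinate. This gives a smooth drift on a torus $(\mathbb R/2\mathbb Z)^m$, or on $[0,1]\times(\mathbb R/2\mathbb Z)^m$. The block's transition density is a finite sum of images of the transition density on this compact manifold, whose boundary is smooth or empty.

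On such a manifold, the fundamental solution of a parabolic Robin problem with smooth coefficients is smooth at positive times, with derivative bounds uniform in the starting point (Ladyzhenskaya et al., 1968, Chapter IV). It is positive by the strong maximum principle and Hopf's lemma. Integrating the product against $p_{\rm data}$ proves (a). $\square$

*Proof of (b).* After flipping coordinates, we may assume that $x_i=0$ is not a mirror for any unmirrored $i$. By analyticity, $\sigma_iF\ne F$ as Taylor series at $0$ for these $i$.

If the reflections of two unmirrored coordinates fail to commute over $\mathbb R[\kappa_0,\kappa_1,\dots]$, then Lemmas A.2 and A.4 give (b), with $k=n+d+4$. Suppose instead that they all commute. We show that no block has two unmirrored coordinates, contradicting the hypothesis.

Fix an unmirrored $j$. Extend $\mathbf f$ by reflection in the mirrored coordinates, and let the other coordinates range over a small interval $(-r,r)$. Elements of $\mathcal C_j$ are then analytic functions, polynomial in $\xi$. For each mirrored $l$, they are $2$-periodic in $x_l$ and invariant under $\sigma_l$.

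Let $J$ be the set of $l$ such that some element of $\mathcal C_j$ depends on $(x_l,\xi_l)$. Then $j\in J$. By Proposition A.5, every other member of $J$ is mirrored. It suffices to show that $J$ is a union of blocks.

Take $l\notin J$, and let $\Phi$ be either $\partial F/\partial x_l$ or $\partial F/\partial\xi_l$. For $Z\in\mathcal C_j$, neither $Z$ nor $\{F,Z\}$ depends on $(x_l,\xi_l)$, so $\{Z,\Phi\}=0$. Also $\sigma_j\Phi=\Phi$, because $F-\sigma_jF\in\mathcal C_j$.

Freeze the variables outside $J$. We will prove that $\Phi$ is constant. For the two choices of $\Phi$, this gives $\partial_lf_i=0$ and $\partial_if_l=0$ for all $i\in J$. By analyticity these identities hold throughout $\Omega$, as required.

**Step 1: Fourier modes commute separately.** Write $(y,\eta)=(x_j,\xi_j)$, and let $(z,\zeta)$ denote the remaining variables of $J$. Put $\bar y=y+t\eta$. A subscript $t$ denotes the substitution $x\mapsto x+t\xi$. Stability under $\mathsf D$ and analyticity give

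$$\{Z_t,\Phi\}=0\qquad(Z\in\mathcal C_j,\ |y|<r,\ |\bar y|<r).$$

For fixed $y,\eta$ and $t\ne0$, this bracket has the form $Q(z+t\zeta,z,\zeta)$. The function $Q$ is periodic in its first two arguments and polynomial in the third. Shifting $\zeta$ by integer vectors times $2/t$ shows that $Q\equiv0$.

Hence each Fourier term $e^{\mathrm in\cdot z}\psi$ of $Z$ and each Fourier term $e^{\mathrm im\cdot z}\phi$ of $\Phi$ satisfy

$$\{\psi_t,\phi\}_y+t(n\cdot m)\psi_t\phi+\mathrm i\psi_t\,n\cdot\nabla_\zeta\phi-\mathrm i\phi\,m\cdot\nabla_\zeta\psi_t=0,\tag{9}$$

where $\{\cdot,\cdot\}_y$ is the bracket in $(y,\eta)$. Since $\Phi$ is affine in $\xi$ and invariant under $\sigma_j$, we can write

$$\phi=A(y)\eta+B(y)\cdot\zeta+C(y),\qquad A\text{ odd},\quad B,C\text{ even}.$$

**Step 2: $\Phi$ does not depend on $(y,\eta)$.** Choose a nonzero Fourier term of $F-\sigma_jF$. It has $\psi=a(y)\eta+b(y)\cdot\zeta$, with $a$ even and $b$ odd. By mirror symmetry, the term with frequency $-n$ has coefficient $a\eta-b\cdot\zeta$.

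Put $\Lambda=t(n\cdot m)\phi+\mathrm in\cdot B$. The sum and the difference of (9) for these two terms are

$$\{a_t\eta,\phi\}_y+(b_t\cdot\zeta)\Lambda=0,\tag{10}$$

$$\{b_t\cdot\zeta,\phi\}_y+a_t\eta\,\Lambda-\mathrm i(m\cdot b_t)\phi=0.\tag{11}$$

We use the following observation. Let $\chi(y,\eta)$ be analytic, affine in $\eta$, and invariant under $(y,\eta)\mapsto(-y,-\eta)$. If $a\ne0$ and $\{a_t\eta,\chi\}_y=0$ for all $t$, then $\chi$ is constant.

To see this, let $p$ be the vanishing order of $a$ at zero. Suppose that $\chi$ has a lowest nonconstant homogeneous part $\chi^\circ$, necessarily of degree at least two. Then $\{(y+t\eta)^p\eta,\chi^\circ\}_y=0$. The coefficient of $t^p$ gives $\partial_y\chi^\circ=0$. This is impossible, because $\chi^\circ$ is affine in $\eta$.

If $b=0$, the observation and (10) finish this step. If $b\ne0$, the part of (11) quadratic in $\zeta$ is

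$$-t\,(b'(\bar y)\cdot\zeta)(B'(y)\cdot\zeta)=0.$$

Since $b$ is odd, $b'\ne0$, and so $B$ is constant. There are now two cases.

- If $a\ne0$, apply the observation to (10) at $\zeta=0$. It shows that $A\eta+C$ is constant.
- If $a=0$, the part of (11) linear in $\zeta$ is

  $$(b'(\bar y)\cdot\zeta)\big[A(y)-(\bar y-y)A'(y)-tC'(y)\big]=\mathrm i(m\cdot b(\bar y))(B\cdot\zeta).$$

  For $t\ne0$, treat $y,\bar y,t$ as independent variables. The expression in square brackets depends only on $\bar y$. Differentiating in $t$ and in $y$ gives $C'=0$ and $2A'=(\bar y-y)A''$. Thus $A'=0$, and $A=0$ because it is odd.

**Step 3: $\Phi$ does not depend on $(z,\zeta)$.** We now have $\phi=B\cdot\zeta+C$ with constant $B,C$. Mirror symmetry gives $B_i=0$ whenever $m_i=0$. It also shows that if the frequency $m$ occurs in $\Phi$, so does every vector obtained from $m$ by changing signs.

Suppose that $\phi\ne0$ and $m_i\ne0$ for some $i$. Take any nonzero Fourier term $e^{\mathrm in\cdot z}\psi$ of any $Z\in\mathcal C_j$. In (9), with $\bar y$ held fixed, the coefficient of $t$ gives $n\cdot m=0$. This holds for all sign changes of $m$, so $n$ and $m$ have disjoint supports.

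Consequently $n_i=0$ and $n\cdot B=0$, and (9) reduces to $m\cdot\nabla_\zeta\psi=0$. Using the sign changes again gives $\partial_{\zeta_i}\psi=0$. Thus no element of $\mathcal C_j$ depends on $(z_i,\zeta_i)$, contrary to $i\in J$.

Only the frequency $m=0$ remains, and for it $B=0$. Hence $\Phi$ is constant. $\square$

## A.4 Proof of Theorem 4.1

If each $f_i$ depends only on $x_i$, Theorem 3.2(a) applies. Conversely, suppose that all smooth data give smooth solutions on $\Omega\times I$. By Lemmas A.2 and A.4 with $K=\mathbb R$, the formal reflections commute at every vertex and every $t_0\in I$. The following calculations, written for coordinates $1,2$, apply to any pair.

A polynomial that is odd about two distinct parallel hyperplanes is periodic in the normal direction, and hence zero. Applying this twice gives:

**(P3)** *If a polynomial $Q$ satisfies $(1+\sigma_1)(1+\sigma_2)Q=0$ for the reflections at every vertex, then $Q=0$.*

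**Step 1: the drift is a gradient.** Grade symbols by their total degree in $\xi$. By (4), $\varphi_i|_{t=0}$ has degree at most zero. Its part $\psi_i$ of degree zero solves $2\xi\cdot\nabla\psi_i=\kappa(t_0)F$ and vanishes on $x_i=0$. Thus

$$\psi_i=\kappa(t_0)\int_0^{\theta_i}F(x-2t\xi,\xi)\,\mathrm dt.$$

Top-degree parts multiply pointwise under $\#$, so $R_i$ has top part $e^{(1-\sigma_i)\psi_i}\sigma_i$. Commutation gives

$$(1-\sigma_1)(1-\sigma_2)(\psi_1-\psi_2)=0.\tag{12}$$

Evaluate this at $x=(0,q,z)$ and $\xi=(-p/2,q/2,0)$, where $\theta_1=0$ and $\theta_2=1$. Define $\mathbf f^*$ by $\mathbf f^*\cdot\xi=(1-\sigma_1)(1-\sigma_2)F$. Then (12) says that the line integral of $\mathbf f^*$ along the segment from $(0,q,z)$ to $(p,0,z)$ vanishes.

The integrals along the two legs of the triangle with third vertex $(0,0,z)$ also vanish, since $f_1^*$ is odd in $x_2$ and $f_2^*$ is odd in $x_1$. By Green's theorem, the polynomial

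$$\partial_1f_2^*-\partial_2f_1^*=(1+\sigma_1)(1+\sigma_2)(\partial_1f_2-\partial_2f_1)$$

has integral zero over every such triangle. A monomial $x_1^ax_2^b$ integrates to a positive multiple of $p^{a+1}q^{b+1}$, so this polynomial is zero. By (P3), $\partial_1f_2=\partial_2f_1$. Hence $\mathbf f=\nabla W$ for a polynomial $W$.

**Step 2: the transformed equation separates.** The function $e^{-\kappa W/2}u$ solves (3) with

$$\mathbf b=0,\qquad V=\frac{\kappa'}2W+\frac\kappa2\Delta W+\frac{\kappa^2}4|\nabla W|^2,\qquad h_i=\frac\kappa2\partial_iW.$$

This problem also has all even jets, so its reflections commute. Now (4) shows that $\varphi_i|_{t=0}$ has degree at most $-1$, with top part

$$\psi_i=\int_0^{\theta_i}V(x-2t\xi)\,\mathrm dt+\frac{h_i(x-2\theta_i\xi)}{\xi_i},$$

where the coefficients are taken at time $t_0$. The part of degree $-1$ of the commutation relation is again (12). At the same point as before, it reads

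$$\begin{aligned}0={}&\int_0^1[(1-\sigma_1)(1-\sigma_2)V](tp,(1-t)q,z)\,\mathrm dt\\&+\frac4p[(1-\sigma_2)h_1](0,q,z)+\frac4q[(1-\sigma_1)h_2](p,0,z).\end{aligned}$$

The three terms involve disjoint sets of Laurent monomials in $(p,q)$, so each vanishes. The first gives $(1-\sigma_1)(1-\sigma_2)V=0$, and then (P3) gives $\partial_1\partial_2V=0$. The second shows that, on each face $x_1=0,1$, the polynomial $\partial_1\partial_2W$ is odd about both $x_2=0$ and $x_2=1$. It therefore vanishes on these faces.

Applying this to all pairs, we find that at each time in $I$ the potential $V$ is a sum of functions of one variable, and each $h_i$ is constant on each of its two faces.

**Step 3: the drift separates.** Suppose first that $\kappa$ is constant on $I$. Then $e^{\kappa W/2}$ is a positive eigenfunction of the self-adjoint Robin problem for $-\Delta+V$. So is the product of the one-dimensional ground states. Positive eigenfunctions are unique up to a scalar, so $W$ is a sum of functions of one variable.

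Otherwise, put $Q=\partial_1\partial_2W$. The identity $\partial_1\partial_2V=0$ becomes

$$\frac{\kappa'}{\kappa^2}Q+\frac1\kappa\Delta Q+\frac12\partial_1\partial_2|\nabla W|^2=0.$$

Subtracting this identity at two times with different values of $\kappa$ gives $\Delta Q=cQ$ for a constant $c$. Comparing degrees gives $\Delta Q=0$. Since $Q$ vanishes on $x_1=0$ and $x_1=1$, the reflection principle makes it odd about both hyperplanes. Hence $Q=0$. $\square$

## A.5 Proof of Proposition 4.2

It suffices to treat the edge $x_1=x_2=0$. Fix a time at which $u\in H^3(\Omega)$ and both the boundary conditions and the lower bound hold. Put $B_i=\partial_i-\kappa f_i$.

The operator $B_2$ is tangential to $x_1=0$, so $B_2B_1u\in H^1$ has zero trace there. Hardy's inequality gives $B_2B_1u/x_1\in L^2$. In the same way, $B_1B_2u/x_2\in L^2$. With $r=(x_1^2+x_2^2)^{1/2}$, it follows that

$$\frac{\kappa(\partial_1f_2-\partial_2f_1)u}{r}=\frac{B_2B_1u-B_1B_2u}{r}\in L^2(\Omega).$$

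The function $r^{-2}$ is not integrable near any point of the edge, and $u$ is bounded below. The continuous function $\partial_1f_2-\partial_2f_1$ must therefore vanish on the edge. $\square$
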